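# Linear Mode Connectivity by Matching Neurons Before Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Independently trained neural networks can often be joined by a low-loss segment once their neurons are reordered. Ferbach, Goujaud, Gidel and Dieuleveut proved this for wide two-layer networks trained with SGD, by combining quantitative mean field theory with Wasserstein convergence rates. We give a short, self-contained proof that needs neither. We pair neurons according to their initial weights and injected noise, and show with Grönwall's inequality that the pairs stay close. A single argument covers noiseless and noisy SGD under weaker assumptions. It gives one permutation for the whole of training, and a step size threshold independent of the width. As complements, we recover the polynomial rate in the width and shorten the proof of the companion theorem on deep Gaussian networks.

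## 1 INTRODUCTION AND RELATED WORK

The training loss of a neural network is not convex, so the average of two good parameter vectors may be a bad one. Part of this non-convexity comes from the arbitrary labels of the hidden neurons. A basic question is how much of it remains after relabeling.

**Linear mode connectivity.** Two networks are *linearly mode connected* (LMC) when the loss along the segment between them barely exceeds the interpolation of their losses (Frankle et al., 2020). Entezari et al. (2021) conjectured that SGD solutions have this property up to permutation, and Ainsworth et al. (2022) gave experimental support. Sharma et al. (2024) observed that one permutation can serve along two entire training trajectories.

**The existing proof.** The main theorem of Ferbach et al. (2024, Theorem 3.1) establishes LMC up to permutation for two-layer networks in the mean field regime. Theirs is the only proof we know. It links each SGD run to the solution of a PDE through three intermediate dynamics, using six propositions of Mei et al. (2019). It then matches two samples from that solution with the rates of Weed and Bach (2019). Noisy SGD is treated separately, and needs fourth-order smoothness and an extension of those rates to unbounded laws.

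**Pathwise stability.** Our starting point is the classical idea that a mean field particle system depends continuously on its initial points (Dobrushin, 1979) and on its additive noise paths (Tanaka, 1984). The closest statement is Theorem 7 of Coghi et al. (2020). It requires a globally Lipschitz drift, which a network with trainable output weights does not have. We prove the estimate we need directly, weighting each neuron by a bound on its output weight.

**Contributions.**

- In Section 3, we obtain the main theorem of Ferbach et al. and its corollary by comparing the two finite networks with each other. No limiting object is introduced. The entire proof is Appendix A, which uses only textbook probability.
- In Section 3.4, we show that the same estimate yields the rate $N^{-1/d}$ in the width $N$.
- In Section 4, we streamline their proof of LMC for deep Gaussian networks.

The first item does not depend on the other two.

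## 2 PRELIMINARIES AND NOTATIONS

**Notations.** The Euclidean norm is $|\cdot|$. Brackets denote averages over neurons, with products taken neuron by neuron: $\langle RD\rangle=\frac1N\sum_iR_iD_i$. The constant $C$ may change from line to line. In Section 3 it may depend on $T,d,\lambda,\tau$ and the objects in Assumption 1, but never on the width $N$, the step size $\varepsilon$ or the number of steps $n$.

**Preliminaries.** We use the discrete Grönwall inequality. Suppose that all quantities below are nonnegative, that $A_k$ is nondecreasing, and that $\sum_{l<n}s_l\le T$. Then

$$X_k\le A_k+\beta\sum_{l<k}s_lX_l\quad(k\le n)\qquad\Longrightarrow\qquad X_k\le e^{\beta T}A_k\quad(k\le n).\tag{1}$$

Indeed, induction gives $X_k\le A_k\prod_{l<k}(1+\beta s_l)$.

## 3 LMC FOR TWO-LAYER NNs TRAINED WITH SGD

### 3.1 Setting

A neuron has parameter $\theta_i=(a_i,w_i)\in\mathbb R\times\mathbb R^d$, and the network is

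$$f(x;\theta)=\frac1N\sum_{i=1}^N\sigma_*(x;\theta_i),\qquad\sigma_*(x;\theta_i)=a_i\sigma(w_i\cdot x).$$

Fix $\lambda,\tau\ge0$ and step sizes $s_k=\varepsilon\xi(k\varepsilon)$. A run of SGD is

$$\begin{aligned}\theta_i^{k+1}&=(1-2\lambda s_k)\theta_i^k+s_kF_i^k+\sqrt{2s_k\tau/d}\;g_i^k,\\ F_i^k&=2\big(y_k-f(x_k;\theta^k)\big)\nabla_\theta\sigma_*(x_k;\theta_i^k).\end{aligned}\tag{SGD}$$

The initial weights $\theta_i^0\sim\rho_0$, the samples $(x_k,y_k)\sim P$ and the standard Gaussian vectors $g_i^k$ are all independent. As the definition of the algorithm presupposes, the gradients it evaluates exist almost surely. Put $t_k=\sum_{l<k}s_l$, fix a horizon $T$, and let $n$ be any number of steps with $t_n\le T$. Finally, set

$$v(w)=-\mathbb E_P[y\,\sigma(w\cdot x)],\qquad u(w,w')=\mathbb E_P[\sigma(w\cdot x)\sigma(w'\cdot x)].$$

**Assumption 1.** The function $\xi$ is positive and bounded, and $\sigma$ is bounded and Lipschitz. The laws $P$ and $\rho_0$ have bounded support. The gradients of $u$ and $v$ exist and are bounded and Lipschitz.

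This is Assumption 1 of Ferbach et al., without the requirement that $\xi$ be Lipschitz. We do not need their Assumption 2.

### 3.2 Matching the seeds

Enlarging the probability space, write $\sqrt{s_k}\,g_i^k=\beta_i(t_{k+1})-\beta_i(t_k)$. Here the $\beta_i$ are independent standard Brownian motions, independent of the initial weights and the samples. The *seed* of neuron $i$ is the path

$$z_i(t)=\theta_i^0+\sqrt{2\tau/d}\;\beta_i(t),\qquad 0\le t\le T.$$

When $\tau=0$, it is just the initial weight. The seeds are i.i.d. in the separable space $C([0,T],\mathbb R^{d+1})$ with the supremum norm $\|\cdot\|$. Their law depends on neither $N$ nor $\varepsilon$. By the reflection principle, $\mathbb Ee^{c\|z_i\|}<\infty$ for every $c$.

Given two independent runs $A$ and $B$, choose a permutation $\pi$ attaining the minimum in

$$\alpha_N=\mathbb E\min_\pi\frac1N\sum_{i=1}^N\|z_{A,i}-z_{B,\pi(i)}\|^2,$$

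and put $\tilde\theta^k_{B,i}=\theta^k_{B,\pi(i)}$. This does not change the function computed by $B$. We measure the failure of linear interpolation by

$$\Gamma(\theta,\theta')=\sup_{x,t}\big|tf(x;\theta)+(1-t)f(x;\theta')-f(x;t\theta+(1-t)\theta')\big|,$$

where $x$ ranges over the support of the inputs and $t$ over $[0,1]$.

> **Theorem 3.1.** Under Assumption 1, $\alpha_N\to0$, and for all $N$, $\varepsilon$ and $\mathrm{err}>0$,
> $$\mathbb P\Big(\max_{k\le n}\Gamma(\theta_A^k,\tilde\theta_B^k)>\mathrm{err}\Big)\le\frac CN+\frac{C(\alpha_N+\varepsilon)}{\mathrm{err}^2}.$$
> In particular, for all $\delta,\mathrm{err}>0$ there are $N_{\min}$ and $\varepsilon_{\max}>0$ such that this probability is at most $\delta$ whenever $N\ge N_{\min}$ and $\varepsilon\le\varepsilon_{\max}$.

> **Corollary 3.2.** Let $\mathcal E(\theta)=\mathbb E_P(f(x;\theta)-y)^2$. Under Assumption 1, for all $\delta,\mathrm{err}>0$ there are $N'_{\min}$ and $\varepsilon'_{\max}>0$ with the following property. If $N\ge N'_{\min}$ and $\varepsilon\le\varepsilon'_{\max}$, then with probability at least $1-\delta$, for all $k\le n$ and $t\in[0,1]$,
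> $$\mathcal E\big(t\theta_A^k+(1-t)\tilde\theta_B^k\big)\le t\,\mathcal E(\theta_A^k)+(1-t)\,\mathcal E(\theta_B^k)+\mathrm{err}.$$

**Discussion.** Taking $k=n$ gives Theorem 3.1 of Ferbach et al. and its corollary. Their step size threshold depends on $N$, and their permutation is chosen at the final time. Here the threshold is uniform in $N$, and the permutation works at every step without depending on the data.

### 3.3 Strategy of the proof

The mean drift of neuron $i$ in (SGD) is $b_i(\theta)=\frac1N\sum_jH(\theta_i,\theta_j)$, where

$$H(\theta_i,\theta_j)=-2\lambda\theta_i-2\Big(v(w_i)+a_ju(w_i,w_j),\ \ a_i\nabla v(w_i)+a_ia_j\nabla_1u(w_i,w_j)\Big).\tag{2}$$

We call $(\theta^k)_{k\le n}$ the *trajectory with input* $\zeta$ if

$$\theta_i^k=\zeta_i^k+\sum_{l<k}s_l\,b_i(\theta^l)\qquad\text{for all }i\text{ and }k\le n.$$

The proof has three steps: the seeds can be matched, the input of SGD is nearly its seed, and close inputs give close trajectories.

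> **Lemma 3.3 (Matching).** $\alpha_N\to0$ as $N\to\infty$.

> **Lemma 3.4 (One run).** Put $r_i=1+\|z_i\|+\langle\|z\|\rangle$. A run of (SGD) satisfies $|a_i^k|\le Cr_i$ for $k\le n$. It is the trajectory with an input $z_i(t_k)+M_i^k$, where $\mathbb E\max_{k\le n}|M_i^k|^2\le C\varepsilon$.

> **Lemma 3.5 (Stability).** Let $\theta,\theta'$ be trajectories with inputs $\zeta,\zeta'$. Suppose that for all $i$ and $k\le n$,
> $$\max(1,|a_i^k|,|a_i'^k|)\le R_i,\qquad|\zeta_i^k-\zeta_i'^k|\le e_i.$$
> Then, for a constant $\kappa\ge1$ and $G_i=\exp(\kappa\langle R\rangle R_i)$,
> $$\max_{k\le n}\big\langle R\,|\theta^k-\theta'^k|\big\rangle\le\exp(\kappa\langle G\rangle)\,\langle Ge\rangle.$$

**Remark.** With noise, the largest output weight diverges as $N\to\infty$. The bound in Lemma 3.5 involves only averages over neurons, which stay bounded with high probability. This is why noisy SGD needs no separate treatment.

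### 3.4 A rate in the width

The theorem of Ferbach et al. states no rate, but their proof gives roughly $N^{-1/d}$. Matching whole Brownian paths is too costly to reach it. In Appendix B we recover it from Lemma 3.5 with a different permutation.

> **Proposition 3.6.** Suppose Assumption 1 holds and $d\ge3$. With probability at least $1-\delta-C/N$, some relabeling $\tilde\theta_B^n$ of $\theta_B^n$ satisfies $\Gamma(\theta_A^n,\tilde\theta_B^n)\le C(N^{-1/d}+\sqrt\varepsilon)/\delta$.

## 4 LMC FOR GAUSSIAN MULTI-LAYER NNs

Let $f_A(x)=W_A^{L+1}\sigma(W_A^L\cdots\sigma(W_A^1x))$, and define $f_B$ likewise. All weights are independent, and $W_A^\ell,W_B^\ell$ are $m_\ell\times m_{\ell-1}$ matrices with $\mathcal N(0,1/m_{\ell-1})$ entries. Given permutation matrices $\Pi_1,\dots,\Pi_L$, let $f_t$ be the network with weights $tW_A^\ell+(1-t)\Pi_\ell W_B^\ell\Pi_{\ell-1}^\top$, where $\Pi_0$ and $\Pi_{L+1}$ are identities.

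**Assumption 2.** The activation is pointwise and 1-Lipschitz, with $\sigma(0)=0$. The loss $\mathcal L(\cdot,y)$ is convex and 1-Lipschitz. Moreover, $m_0\ge5$ and $\mathbb E_P|x|^2\le m_0$.

> **Theorem 4.1.** Suppose Assumption 2 holds, and let $\gamma\in(0,1]$. For a universal constant $C$, put
> $$J=\Big\lceil C\tfrac L\gamma\sqrt{\log\tfrac{2L}\gamma}\Big\rceil,\qquad\tilde m_0=m_0,\qquad\tilde m_\ell=J^{\tilde m_{\ell-1}}.$$
> If $m_\ell\ge\tilde m_\ell$ for $1\le\ell\le L$, there are permutations, not depending on $t$, such that for each $t\in[0,1]$, with probability at least $1-\delta$,
> $$\mathbb E_P\mathcal L(f_t(x),y)\le t\,\mathbb E_P\mathcal L(f_A(x),y)+(1-t)\,\mathbb E_P\mathcal L(f_B(x),y)+\gamma\sqrt{m_{L+1}}/\delta.$$

**Discussion.** This gives Theorem 5.2 of Ferbach et al., with the same exponents in the widths. The proof in Appendix C keeps their idea of approximating activations by vectors with few distinct coordinates. We produce these vectors by rounding the weights, which removes their auxiliary samples, equi-partitions and divisibility conditions.

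## 5 DISCUSSION

In the mean field scaling, LMC follows from two facts: wide networks have almost the same seeds up to order, and training for a bounded time is stable. The infinite-width limit never has to be identified.

Our constants grow very quickly with $T$, faster than those of Ferbach et al. in the noiseless case, so we do not propose seed matching as an algorithm. Indeed, Sharma et al. (2024) report that permutations computed at initialization do not lower the final barrier in their deep networks. We have not revisited the lower bound of Ferbach et al., nor their low-dimensional and sub-Gaussian variants.

## A PROOF OF LMC FOR TWO-LAYER NETWORKS

### A.1 Proof of Lemma 3.3

This is the standard quantization argument. Take a dense sequence of paths $c_1=0,c_2,\dots$, and let $q(z)$ be the first point nearest to $z$ among $c_1,\dots,c_m$. Since $\|z-q(z)\|\le\|z\|$, dominated convergence gives $\eta_m:=\mathbb E\|z_1-q(z_1)\|^2\to0$ as $m\to\infty$.

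Let $N_j$ and $N_j'$ count the seeds of $A$ and of $B$ with $q(z)=c_j$. These are binomial variables with the same mean and variance at most $N/4$, so $\mathbb E|N_j-N_j'|\le\sqrt N$. Pair seeds with the same value of $q$ for as long as possible, and pair the rest arbitrarily. There are at most $\sum_j|N_j-N_j'|$ arbitrary pairs. The triangle inequality through the quantized seeds gives

$$\alpha_N\le6\eta_m+\frac{3m}{\sqrt N}\max_{j,l\le m}\|c_j-c_l\|^2.$$

Let $N\to\infty$, and then $m\to\infty$. ∎

### A.2 Proof of Lemma 3.4

As in Mei et al. (2019), we bound the output weights first and then split off a martingale.

Put $h_i^k=1+|a_i^k|+\langle|a^k|\rangle$. Since $\sigma$ and $y$ are bounded, $|y_k-f(x_k;\theta^k)|\le Ch_i^k$. Summing the $a$-coordinate of (SGD) therefore gives

$$|a_i^k|\le\|z_i\|+C\sum_{l<k}s_lh_i^l.$$

Add to this inequality its average over neurons, and use $\langle h^l\rangle\le2h_i^l$. We get $h_i^k\le r_i+C\sum_{l<k}s_lh_i^l$, so $h_i^k\le Cr_i$ by (1). Since $|\nabla_\theta\sigma_*(x_k;\theta_i^k)|\le C(1+|a_i^k|)$, we also have $|F_i^k|\le Cr_i^2$.

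Let $\mathcal F_k$ be generated by all the seeds of the run and its samples before step $k$. Then $\theta^k$ is $\mathcal F_k$-measurable, while $(x_k,y_k)$ is independent of $\mathcal F_k$. Because $\sigma$ is Lipschitz and the data are bounded, dominated convergence lets us differentiate $u$ and $v$ under the expectation. This gives

$$b_i(\theta^k)=-2\lambda\theta_i^k+\mathbb E[F_i^k\mid\mathcal F_k].$$

Hence the run is the trajectory with input $z_i(t_k)+M_i^k$, where

$$M_i^k=\sum_{l<k}s_l\big(F_i^l-\mathbb E[F_i^l\mid\mathcal F_l]\big)$$

is a martingale. We have $\mathbb Er_i^4\le C$ by Jensen's inequality, and $\sum_{l<n}s_l^2\le\varepsilon T\sup\xi$. Doob's inequality now yields

$$\mathbb E\max_{k\le n}|M_i^k|^2\le4\sum_{l<n}s_l^2\,\mathbb E|F_i^l|^2\le C\varepsilon.\qquad∎$$

### A.3 Proof of Lemma 3.5

Put $D_i^k=|\theta_i^k-\theta_i'^k|$ and $S^k=\langle RD^k\rangle$. Apart from $-2\lambda\theta_i$, every term in (2) is a bounded Lipschitz function of $(w_i,w_j)$ multiplied by $1$, $a_i$, $a_j$ or $a_ia_j$. So there is a constant $c$ such that

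$$|H(\theta_i^l,\theta_j^l)-H(\theta_i'^l,\theta_j'^l)|\le cR_iR_j(D_i^l+D_j^l).$$

Subtracting the two trajectories gives

$$D_i^k\le\Big(e_i+cR_i\sum_{l<k}s_lS^l\Big)+c\langle R\rangle R_i\sum_{l<k}s_lD_i^l.$$

The term in parentheses is nondecreasing in $k$. Apply (1) to this single neuron, and multiply by $R_i$. With $\kappa=cT+1$, the inequalities $R_i\le R_i^2\le\exp(\langle R\rangle R_i)$ give

$$R_iD_i^k\le G_i\Big(e_i+c\sum_{l<k}s_lS^l\Big).$$

Averaging over $i$, we obtain $S^k\le\langle Ge\rangle+c\langle G\rangle\sum_{l<k}s_lS^l$. A second application of (1) finishes the proof. ∎

### A.4 Proof of Theorem 3.1

**From weights to predictions.** Write $w_{i,t}=tw_i+(1-t)w_i'$. The difference defining $\Gamma(\theta,\theta')$ is the average over $i$ of

$$t\,a_i\big[\sigma(w_i\cdot x)-\sigma(w_{i,t}\cdot x)\big]+(1-t)\,a_i'\big[\sigma(w_i'\cdot x)-\sigma(w_{i,t}\cdot x)\big].$$

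Therefore, whenever $|a_i|,|a_i'|\le R_i$,

$$\Gamma(\theta,\theta')\le C\langle R\,|w-w'|\rangle.\tag{3}$$

**Comparing the runs.** Apply Lemma 3.4 to each run, and then relabel all the objects of $B$ by $\pi$. By the symmetry of $b$, the relabeled run is the trajectory with the relabeled input. Put $Y_i=1+\|z_{A,i}\|+\|z_{B,i}\|$. For a large enough constant $C_0$, the hypotheses of Lemma 3.5 hold with

$$R_i=C_0(Y_i+\langle Y\rangle),\qquad e_i=\|z_{A,i}-z_{B,i}\|+\max_k|M_{A,i}^k|+\max_k|M_{B,i}^k|.$$

Relabeling does not change an average over one network, so $\mathbb E\langle e^2\rangle\le3\alpha_N+C\varepsilon$.

**Bounding the stability factor.** Suppose that $\langle\|z_A\|\rangle$ and $\langle\|z_B\|\rangle$ exceed their expectations by at most $1$. Then $\langle R\rangle\le C$ and $R_i\le CY_i$. Hence, for a deterministic constant $c_1$,

$$G_i^2\le\exp(c_1Y_i)\le C\big(\exp(2c_1\|z_{A,i}\|)+\exp(2c_1\|z_{B,i}\|)\big).$$

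Let $\Omega$ be the event that, in both networks, $\langle\|z\|\rangle$ and $\langle\exp(2c_1\|z\|)\rangle$ exceed their expectations by at most $1$. In the original labeling, these are four averages of i.i.d. variables of finite variance. Chebyshev's inequality gives $\mathbb P(\Omega^c)\le C/N$. On $\Omega$ we have $\langle R\rangle\le C$ and $\langle G\rangle\le\langle G^2\rangle\le C$.

**Conclusion.** By (3), Lemma 3.5 and Cauchy–Schwarz, on $\Omega$,

$$\Gamma_*:=\max_{k\le n}\Gamma(\theta_A^k,\tilde\theta_B^k)\le C\langle e^2\rangle^{1/2}.$$

Markov's inequality gives

$$\mathbb P\big(\Omega^c\cup\{\Gamma_*>\mathrm{err}\}\big)\le\frac CN+\frac{C(\alpha_N+\varepsilon)}{\mathrm{err}^2}.\tag{4}$$

Together with Lemma 3.3, this proves the theorem. ∎

### A.5 Proof of Corollary 3.2

Let $\bar f=tf(\cdot;\theta_A^k)+(1-t)f(\cdot;\theta_B^k)$. On $\Omega$, we have $|\bar f(x)-y|\le C\langle R\rangle\le C$. The interpolated network differs from $\bar f$ by at most $\Gamma_*$, so its risk is at most $\mathbb E_P(\bar f(x)-y)^2+C\Gamma_*+\Gamma_*^2$. By convexity, the first term is at most $t\mathcal E(\theta_A^k)+(1-t)\mathcal E(\theta_B^k)$. Now apply (4) with a tolerance $\eta>0$ such that $C\eta+\eta^2\le\mathrm{err}$. ∎

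## B PROOF OF THE RATE IN THE WIDTH

To prove Proposition 3.6, we use a discrete version of the coupling in Sznitman (1991). For each run, define recursively

$$\bar\theta_i^k=z_i(t_k)+\sum_{l<k}s_l\int H(\bar\theta_i^l,\theta')\,\mu_l(d\theta'),\qquad\mu_l=\mathrm{Law}(\bar\theta_i^l).$$

Each $\bar\theta_i$ is a function of $z_i$ alone, so these sequences are i.i.d. The bound on output weights in A.2, with expectations replacing averages, gives $|\bar a_i^k|\le C(1+\|z_i\|)$. Then (2) and (1) give $|\bar\theta_i^k|\le C(1+\|z_i\|)$.

The family $\bar\theta$ is the trajectory with input $z_i(t_k)+\sum_{l<k}s_l\Delta_i^l$, where

$$\Delta_i^l=\frac1N\sum_j\Big[\int H(\bar\theta_i^l,\theta')\,\mu_l(d\theta')-H(\bar\theta_i^l,\bar\theta_j^l)\Big].$$

Each summand has second moment at most $C$. Given $z_i$, those with $j\ne i$ are independent and centered. Thus $\mathbb E|\Delta_i^l|^2\le C/N$. The inputs of $\theta$ and $\bar\theta$ differ by at most $e_i=\max_k|M_i^k|+\sum_{l<n}s_l|\Delta_i^l|$, and $\mathbb Ee_i^2\le C(\varepsilon+1/N)$.

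We use Theorem 1 of Fournier and Guillin (2015) in the following case. If $\nu$ is a law on $\mathbb R^d$, $d\ge3$, with fourth moment $M_4$, then the empirical measure $\nu_N$ of $N$ independent samples satisfies

$$\mathbb E\,\mathcal W_{4/3}(\nu_N,\nu)^{4/3}\le C_dM_4^{1/3}N^{-4/(3d)},$$

where $\mathcal W_{4/3}$ is the Wasserstein distance. Relabel $B$ to minimize $K=\langle|\bar w_A^n-\bar w_B^n|^{4/3}\rangle^{3/4}$. By Birkhoff's theorem, $K$ is the $\mathcal W_{4/3}$ distance between the two empirical measures. The triangle and Jensen inequalities give $\mathbb EK\le CN^{-1/d}$.

Define $R$, $G$ and $\Omega$ as in A.4, enlarging $C_0$ so that $R_i$ also bounds $|\bar a_{A,i}^k|$ and $|\bar a_{B,i}^k|$. The bounds on $\Omega$ hold for any relabeling, and $\langle R^4\rangle\le\langle G^2\rangle\le C$ there. Apply Lemma 3.5 to $(\theta_A,\bar\theta_A)$ and to $(\theta_B,\bar\theta_B)$. By (3) and Hölder's inequality, on $\Omega$,

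$$\Gamma(\theta_A^n,\tilde\theta_B^n)\le C\big(\langle e_A^2\rangle^{1/2}+K+\langle e_B^2\rangle^{1/2}\big).$$

The right side has expectation at most $C(N^{-1/d}+\sqrt\varepsilon)$, and Markov's inequality concludes. ∎

## C PROOF OF LMC FOR GAUSSIAN MULTI-LAYER NETWORKS

All constants in this appendix are universal.

### C.1 One Gaussian layer

> **Lemma C.1.** Let $k\ge5$ and $0<\eta\le1/8$. Let $J\ge C\eta^{-1}\sqrt{\log(1/\eta)}$ with $C$ large enough, and let $m\ge J^k$. Let $X,X'$ be independent standard Gaussian $m\times k$ matrices. There are a permutation matrix $\Pi$ and a matrix $Q$ with at most $J^k$ distinct rows, both functions of $(X,X')$, such that for every $\omega\in\mathbb R^k$,
> $$\mathbb E|(X-Q)\omega|^2\le m\eta^2|\omega|^2,\qquad\mathbb E|(X-\Pi X')\omega|^2\le m\eta^2|\omega|^2.$$

*Proof.* Put $r=2\sqrt{\log(2/\eta)}$. To obtain $Q$, clip each entry of $X$ to $[-r,r]$, then round it toward zero to a multiple of $\eta/2$. Each entry takes at most $4r/\eta+1\le J$ values. A standard Gaussian $g$ satisfies $\mathbb E(|g|-r)_+^2\le e^{-r^2/2}=\eta^2/4$. So the entries of $X-Q$ are independent, centered and of variance at most $\eta^2$. This proves the first bound.

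Let $\Pi$ minimize the Frobenius norm $\|X-\Pi X'\|_F$. It is almost surely unique, and is unchanged when the same orthogonal map is applied to all rows. Hence

$$\mathbb E|(X-\Pi X')\omega|^2=\frac{|\omega|^2}{k}\,\mathbb E\|X-\Pi X'\|_F^2.$$

It remains to pair the rows with expected mean squared distance at most $k\eta^2$. We use the multiscale matching that goes back to Dudley (1969).

Let $p\ge0$ be the largest integer with $16\cdot2^p\le J$. For $j=p,p-1,\dots,0$, pair as many remaining rows as possible within each cube of the grid $2^{-j}\mathbb Z^k$. Then pair the rest arbitrarily. The grids are nested, so the fraction unpaired after stage $j$ is $U_j=\frac1{2m}\sum_c|N_c-N_c'|$, where $N_c,N_c'$ count the rows of $X,X'$ in the cube $c$.

In one dimension, comparison with an integral gives $\sum_I\sqrt{\mathbb P(g\in I)}\le4\cdot2^{j/2}$, the sum being over the grid intervals. The Gaussian mass $p_c$ of a cube is a product over coordinates, and $\mathbb E|N_c-N_c'|\le2\sqrt{mp_c}$. Thus

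$$\mathbb EU_j\le m^{-1/2}\sum_c\sqrt{p_c}\le m^{-1/2}(16\cdot2^j)^{k/2}\le2^{-5(p-j)/2}.$$

Pairs formed at stage $j$ have squared distance at most $k4^{-j}$. For the arbitrary pairs, use Hölder's inequality and the bound $(\mathbb E|X_1|^{10})^{1/5}\le Ck$ for a row $X_1$. The expected mean squared distance is at most

$$k\Big(4^{-p}+\sum_{j<p}4^{-j}\,\mathbb EU_{j+1}+C(\mathbb EU_0)^{4/5}\Big)\le Ck4^{-p}\le k\eta^2.\qquad∎$$

### C.2 Proof of Theorem 4.1

For a random map $\phi$ with values in $\mathbb R^m$, write $\|\phi\|_*^2=\mathbb E|\phi(x)|^2/m$, averaging over both weights and input. Multiplication by an independent matrix with $\mathcal N(0,1/m)$ entries preserves this norm. So does any permutation of coordinates, even a random one.

Let $\phi_t^\ell$ be the activations of $f_t$ at layer $\ell$. Then $\phi_1^\ell$ belongs to network $A$, and $\|\phi_1^\ell\|_*\le1$. Put $\eta=\gamma/(8L)$ and $E_\ell=(1+2\eta)^\ell-1$.

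From the first $\ell$ layers alone, we construct $\Pi_\ell$, a subspace $V_\ell\subset\mathbb R^{m_\ell}$ of dimension $\tilde m_\ell$, and a map $\psi^\ell$ into $V_\ell$, such that

$$\|\phi_t^\ell-\psi^\ell\|_*\le E_\ell\qquad\text{for all }t\in[0,1].\tag{5}$$

For $\ell=0$, take $\psi^0(x)=x$. Given layer $\ell<L$, put $W=W_A^{\ell+1}$ and $W'=W_B^{\ell+1}\Pi_\ell^\top$. Let the columns of $O$ be an orthonormal basis of $V_\ell$, and set

$$X=\sqrt{m_\ell}\,WO,\qquad X'=\sqrt{m_\ell}\,W'O,\qquad\omega=O^\top\psi^\ell/\sqrt{m_\ell}.$$

Conditionally on the first $\ell$ layers, $X$ and $X'$ are independent standard Gaussian matrices. Moreover, $\mathbb E|\omega|^2=\|\psi^\ell\|_*^2\le(1+E_\ell)^2$.

Take $\Pi_{\ell+1}=\Pi$ and $Q$ from Lemma C.1, and put $\psi^{\ell+1}=\sigma(Q\omega)$. Equal rows of $Q$ give equal coordinates, so $\psi^{\ell+1}$ takes values in a subspace of dimension $\tilde m_{\ell+1}$. With $W_t=tW+(1-t)\Pi W'$, we have

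$$W_t\phi_t^\ell-Q\omega=W_t(\phi_t^\ell-\psi^\ell)+(1-t)(\Pi X'-X)\omega+(X-Q)\omega.$$

By the triangle inequality, the first term has norm at most $tE_\ell+(1-t)E_\ell=E_\ell$. By Lemma C.1, each of the others has norm at most $\eta(1+E_\ell)$. Since $\sigma$ is 1-Lipschitz, (5) holds at layer $\ell+1$.

Finally, with $W=W_A^{L+1}$ and $W'=W_B^{L+1}\Pi_L^\top$,

$$f_t-tf_A-(1-t)f_B=tW(\phi_t^L-\phi_1^L)+(1-t)W'(\phi_t^L-\phi_0^L).$$

This has norm at most $2E_L\le2(e^{\gamma/4}-1)\le\gamma$. By the Jensen and Markov inequalities, $\mathbb E_P|f_t-tf_A-(1-t)f_B|\le\gamma\sqrt{m_{L+1}}/\delta$ with probability at least $1-\delta$. The theorem follows because the loss is 1-Lipschitz and convex. ∎
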